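\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\tPP}{\widetilde{\mathbb P}}
\newcommand{\tEE}{\widetilde{\mathbb E}}
\newcommand{\tc}{\tilde c}
\newcommand{\tp}{\tilde p}
\newcommand{\tv}[1]{\bigl\|#1\bigr\|_{\mathrm{TV}}}

\title{\LARGE \bf A Short Proof of the Nash Approximation Bound for\\
Truncated Partially Observable Markov Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A discounted Partially Observable Markov Game (POMG) can be approximated by a
finite Markov game in which only the most recent common and private information
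is retained. Sang and Maheshwari proved by dynamic programming that, under
forgetting conditions, equilibria of this truncated game are approximate
equilibria of the POMG. We give a short proof that uses no dynamic programming.
Both games are observed at a single geometric random time, and the variables of
that stage are compared one after another in total variation. Each forgetting
condition bounds the cost of one comparison, and a single scalar inequality
accounts for the infinite horizon. The argument proves the full theorem and
removes one of the two terms in its error bound.
\end{abstract}

\section{Introduction}

In a Partially Observable Markov Game (POMG), the players control a hidden state
about which they hold different information. The common-information approach
\cite{nayyar} removes this asymmetry: each player uses the common history to
choose a \emph{prescription}, which converts its private history into an action.
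Over an infinite horizon both histories grow without bound, so the resulting game
is not finite.

Sang and Maheshwari \cite{sang} obtain a finite game by keeping only the last
$\ell$ entries of every history. Their main theorem states that, under three
forgetting conditions, an equilibrium of this game is an $\epsilon(\ell)$-Nash
equilibrium of the original one, with an explicit $\epsilon(\ell)\to0$. The
difficulty is that a deviating player may use everything that the truncation
discards. Their proof first compares the values of finite-memory profiles by a
contraction argument on two Bellman equations \cite[Lemma~3]{sang}. It then
treats deviations by choosing an optimal policy in a best-response decision
process, building a $Q$-function on private windows, and telescoping Bellman
residuals under two different profiles \cite[Lemma~4]{sang}. The hypotheses,
however, only say that certain conditional distributions are close. This
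suggests a question:
\begin{quote}
Does the Nash approximation bound follow from a direct comparison of
distributions, without solving any control problem?
\end{quote}

We show that it does (Theorem~\ref{thm:main}). The proof needs no continuation
values, Bellman equations or optimal policies, and it invokes no outside result.
Where \cite{sang} states the gap $2\xi(\ell)+\kappa(\ell)$, it gives
$\kappa(\ell)$.

The argument has two ingredients. When one variable is adjoined to a random
vector, the distance between two laws of the vector grows by at most the error
in the conditional law of that variable (Lemma~\ref{lem:adjoin}). Moreover, it is
enough to compare the two games at one stage, provided that its index is
geometrically distributed (Lemma~\ref{lem:stage}). We imitate a deviation by the
conditional law of its action given the deviator's windows at that stage, and we
adjoin this action \emph{before} the variables that the deviator cannot see. In
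this order the action costs nothing, and the remaining costs are the quantities
that the hypotheses bound.

\subsection{Related Works}

The model, the assumptions and the approximation theorem are due to \cite{sang}.
Finite-window approximation for a single agent is studied in
\cite{kara,anjarlekar}, and approximate compression of information for several
agents in \cite{kao,liu}. Jordan and Kamgarpour \cite{jordan} transfer equilibria
from a different finite-window game to a finite-horizon POMG by comparing values
and best-response values. For fully observed Markov games, the stability of
equilibria under model error is established in \cite{subramanian}.

The tools used here are classical. Discounting is interpreted as a geometric
horizon in \cite[Sec.~5.3]{puterman}. Replacing a history-dependent policy by the
conditional law of its action given the state goes back to Derman and Strauch
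\cite{derman}. The discounted version of this construction yields a stationary
policy with the same occupancy measure; see \cite[Ch.~3]{altman} and
\cite{laroche}. Related payoff-preserving replacements of strategies appear in
the theory of exact information compression for dynamic games \cite{tang}.
Lemma~\ref{lem:adjoin} is a form of the chain rule for total variation, and
Lemma~\ref{lem:stage} is an occupancy-measure version of the simulation lemma
\cite{kearns}. Our contribution is to apply the conditional-law construction to
the windows, which are not a Markov state of the POMG, and to order the variables
so that the resulting error can be read off from the hypotheses.

\section{Preliminaries}

This section recalls the setting of \cite{sang}, whose numbering of assumptions
we keep. For distributions on a finite set,
\begin{equation}\label{eq:tv}
\tv{\mu-\nu}:=\tfrac12\|\mu-\nu\|_1
=\max_{0\le h\le1}\bigl(\EE_\mu h-\EE_\nu h\bigr),
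\end{equation}
and the maximum is attained at an indicator function.

\subsection{Partially Observable Markov Game}

The game $G_1$ has finite sets of players $\mathcal I$, states $\mathcal S$,
joint actions $\mathcal A=\prod_i\mathcal A_i$ and joint observations
$\mathcal O=\prod_i\mathcal O_i$. States and observations follow
$s_{t+1}\sim\mathcal T(\cdot\mid s_t,a_t)$ and $o_t\sim\mathcal E(\cdot\mid s_t)$.
Rewards satisfy $|r_i(s,a)|\le\bar r$, and $\delta\in[0,1)$ is the discount
factor. At time $t$, player $i$ knows a common history $c_t\in\mathcal C$ and a
private history $p_{i,t}\in\mathcal P_i$. Put $p_t=(p_{i,t})_i$. The triple
$(s_0,c_0,p_0)$ has a fixed law on a finite set.

\begin{assumption}[History updates]\label{ass:update}
Histories grow by increments from finite sets:
$c_{t+1}=(c_t,c^+_{t+1})$ and $p_{i,t+1}=(p_{i,t},p^+_{i,t+1})$. Given the play
up to $o_{t+1}$, the increments are independent,
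$c^+_{t+1}\sim\zeta(\cdot\mid p_t,a_t,o_{t+1})$, and $p^+_{i,t+1}$ is drawn from a
kernel with arguments $(p_{i,t},a_{i,t},o_{i,t+1})$. None of these kernels
depends on $t$.
\end{assumption}

Consequently, given $(s_t,c_t,p_t,a_t)=(s,c,p,a)$, the next common increment has
law
\begin{equation}\label{eq:W}
W(\cdot\,|\,s,p,a):=\sum_{s',o}\mathcal T(s'|s,a)\,\mathcal E(o|s')\,
\zeta(\cdot\,|\,p,a,o).
\end{equation}

A strategy of player $i$ is a kernel $\pi_i(a_i\mid c,p_i)$, and the payoff is
$V_i:=\EE\sum_{t\ge0}\delta^tr_i(s_t,a_t)$. A profile is an
\emph{$\epsilon$-Nash equilibrium} if no unilateral deviation raises the
deviator's payoff by more than $\epsilon$.

\subsection{Reformulating the Game with Prescriptions}

In the game $G_2$, a strategy $\chi_i\in\mathcal X_i$ draws a prescription
$\gamma_{i,t}:\mathcal P_i\to\mathcal A_i$ from $\chi_i(\cdot\mid c_t)$, using
fresh independent randomness, and plays $a_{i,t}=\gamma_{i,t}(p_{i,t})$. Dynamics
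and payoffs are those of $G_1$. Let $\pi_i^\chi(\cdot\mid c,p_i)$ be the law of
$\gamma_i(p_i)$ when $\gamma_i\sim\chi_i(\cdot\mid c)$. We call it the
\emph{action kernel} of $\chi_i$. Then
\begin{equation}\label{eq:actions}
\PP^\chi(a_t=a\mid s_t,c_t,p_t)=\prod_{j}\pi_j^\chi(a_j\mid c_t,p_{j,t}).
\end{equation}
Every kernel $\pi_i$ is the action kernel of some $\chi_i$: draw the values
$\gamma_i(p_i)\sim\pi_i(\cdot\mid c,p_i)$ independently over $p_i$.

\subsection{Belief States}

Under a profile $\chi$, the \emph{public belief} $\beta_t(\cdot\mid c_t)$ is the
conditional law of $(s_t,p_t)$ given $c_t$. The \emph{private belief}
$\varphi_{i,t}(\cdot\mid c_t,p_{i,t})$ is the conditional law of $(s_t,p_{-i,t})$
given $(c_t,p_{i,t})$.

\begin{assumption}[Strategy independence]\label{ass:indep}
All profiles that give $c_t$ positive probability yield the same
$\beta_t(\cdot\mid c_t)$.
\end{assumption}

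In \cite{sang}, this assumption provides the public filter from which the
truncated game is built. Our proof makes no other use of it.

\section{Approximating Nash Equilibrium by Comparing One Stage}

\subsection{The Truncated Game}

Fix $\ell$. Let $\mathcal G_\ell$ keep the last $\ell$ entries of a history, or
all entries if there are fewer. The \emph{windows} $\tc_t:=\mathcal G_\ell(c_t)$
and $\tp_{i,t}:=\mathcal G_\ell(p_{i,t})$ lie in finite sets
$\widetilde{\mathcal C}$ and $\widetilde{\mathcal P}_i$, and
\begin{equation}\label{eq:shift}
\tc_{t+1}=\mathcal G_\ell(\tc_t,c^+_{t+1}).
\end{equation}
As in \cite{sang}, a profile $\tp$ of private windows is also regarded as a
profile of private histories, so it can be substituted into $\zeta$ and $W$.

To each $\tc$ attach a distribution $\tilde\beta^\ell(s,\tp\mid\tc)$. In
\cite{sang} it is obtained by running the public filter along $\tc$ from a fixed
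prior and then truncating the private histories. We allow any choice. Let
$\tilde\varphi_i^\ell(s,\tp_{-i}\mid\tc,\tp_i)$ be its conditional law given
$\tp_i$, with a version fixed wherever $\tp_i$ has probability zero.

The \emph{truncated game} $G_\ell$ is the Markov game with states $\tc$ in which
player $i$ chooses a prescription
$\gamma_i:\widetilde{\mathcal P}_i\to\mathcal A_i$. Its rewards and its law of
the common increment are
\begin{align*}
r_i^\ell(\tc,\gamma)&:=\sum_{s,\tp}\tilde\beta^\ell(s,\tp\mid\tc)\,
 r_i(s,\gamma(\tp)),\\
\sigma^\ell(\cdot\mid\tc,\gamma)&:=\sum_{s,\tp}\tilde\beta^\ell(s,\tp\mid\tc)\,
 W(\cdot\mid s,\tp,\gamma(\tp)),
\end{align*}
where $\gamma(\tp)=(\gamma_j(\tp_j))_j$. The state starts with the law of
$\mathcal G_\ell(c_0)$ and moves by \eqref{eq:shift}. A strategy
$\chi_i^\ell\in\mathcal X_i^\ell$ is a kernel from states to prescriptions, and
$\widetilde V_i$ denotes the expected discounted payoff. As before, $\chi_i^\ell$
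has an action kernel $\pi_i^{\chi^\ell}(a_i\mid\tc,\tp_i)$, and every such kernel
is realized by some $\chi_i^\ell$.

We can play $G_\ell$ with the same stage variables as $G_2$. Given the past, draw
$(s_t,\tp_t,a_t,c^+_{t+1})$ from
\begin{equation}\label{eq:model}
\tilde\beta^\ell(s,\tp\,|\,\tc_t)
\Bigl[\prod_j\pi_j^{\chi^\ell}(a_j\,|\,\tc_t,\tp_j)\Bigr]
W(c^+|\,s,\tp,a),
\end{equation}
and apply \eqref{eq:shift}. The expected reward and the increment law under
\eqref{eq:model} are the averages of $r_i^\ell$ and $\sigma^\ell$ over
$\gamma\sim\chi^\ell(\cdot\mid\tc_t)$. Hence, writing $\tPP$ for the law of this
process, $\widetilde V_i(\chi^\ell)=\tEE\sum_{t\ge0}\delta^tr_i(s_t,a_t)$.

\subsection{Nash Approximation Gap}

Let $\tilde\beta_t$ and $\tilde\varphi_{i,t}$ be the laws of $(s_t,\tp_t)$ and
$(s_t,\tp_{-i,t})$ under $\beta_t$ and $\varphi_{i,t}$, respectively. They are
still conditioned on full histories. In the three forgetting conditions below,
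$f$, $g$ and $f_i$ are nonincreasing functions that tend to zero.

\begin{assumption}[Public forgetting]\label{ass:public}
Under every profile, at every $c_t$ of positive probability,
\[
\tv{\tilde\beta_t(\cdot\mid c_t)-\tilde\beta^\ell(\cdot\mid\tc_t)}\le f(\ell).
\]
\end{assumption}

\begin{assumption}[Stability of the common update]\label{ass:common}
For all $(p,a,o)$, with $\tp=(\mathcal G_\ell(p_j))_j$,
\[
\tv{\zeta(\cdot\mid p,a,o)-\zeta(\cdot\mid\tp,a,o)}\le g(\ell).
\]
\end{assumption}

\begin{assumption}[Private forgetting]\label{ass:private}
For each $i$, under every profile, at every $(c_t,p_{i,t})$ of positive
probability,
\[
\tv{\tilde\varphi_{i,t}(\cdot\mid c_t,p_{i,t})
-\tilde\varphi_i^\ell(\cdot\mid\tc_t,\tp_{i,t})}\le f_i(\ell).
\]
\end{assumption}

\begin{definition}[Lift]
The \emph{lift} $L(\chi_i^\ell)\in\mathcal X_i$ draws
$\gamma_i\sim\chi_i^\ell(\cdot\mid\tc_t)$ and plays $\gamma_i(\tp_{i,t})$.
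Profiles are lifted player by player.
\end{definition}

The finite game $G_\ell$ has a Markov Nash equilibrium $\chi^{*,\ell}$
\cite{fink}. The only property of such an equilibrium that we use is
\begin{equation}\label{eq:nash}
\widetilde V_i(\chi_i^\ell,\chi_{-i}^{*,\ell})\le\widetilde V_i(\chi^{*,\ell})
\quad\forall\, i\in\mathcal I,\ \chi_i^\ell\in\mathcal X_i^\ell .
\end{equation}

\begin{theorem}[Nash approximation gap]\label{thm:main}
Let Assumptions \ref{ass:update} and \ref{ass:public}--\ref{ass:private} hold,
let $\chi^{*,\ell}\in\mathcal X^\ell$ satisfy \eqref{eq:nash}, and put
$\chi^*:=L(\chi^{*,\ell})$. Then, for every $i$ and every
$\chi_i\in\mathcal X_i$,
\[
V_i(\chi_i,\chi^*_{-i})\le V_i(\chi^*)+\kappa_i(\ell),
\]
where
\[
\kappa_i(\ell):=\frac{2\bar r}{(1-\delta)^2}
\bigl[f_i(\ell)+2f(\ell)+2\delta g(\ell)\bigr].
\]
Thus $\chi^*$ is a $\kappa(\ell)$-Nash equilibrium of $G_2$, with
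$\kappa(\ell):=\max_i\kappa_i(\ell)$.
\end{theorem}

This contains \cite[Theorem~1]{sang}, which asserts, under Assumptions
\ref{ass:update}--\ref{ass:private}, the gap
$\epsilon(\ell)=2\xi(\ell)+\kappa(\ell)$ with
$\xi(\ell)=\frac{2\bar r}{(1-\delta)^2}[f(\ell)+\delta g(\ell)]\ge0$. The term
$2\xi(\ell)$ can also be saved by rearranging the estimates in \cite{sang}, so
the novelty lies in the proof and not in the constant.

\begin{corollary}[Equilibrium in $G_1$]\label{cor:original}
In the setting of Theorem~\ref{thm:main}, the action kernels $\pi^{\chi^*}$ form
a $\kappa(\ell)$-Nash equilibrium of $G_1$.
\end{corollary}

\subsection{Comparing the Games at a Geometric Time}

Run $G_2$ under any profile $\chi$, with law $\PP$, and $G_\ell$ under any profile
$\chi^\ell$, with law $\tPP$. In each game let $\tau$ be independent of the play,
and equal to $t\ge0$ with probability $(1-\delta)\delta^t$. Then
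\begin{equation}\label{eq:value}
V_j(\chi)=\frac{\EE\,r_j(s_\tau,a_\tau)}{1-\delta},\quad
\widetilde V_j(\chi^\ell)=\frac{\tEE\,r_j(s_\tau,a_\tau)}{1-\delta}.
\end{equation}
For a finitely valued variable $U$ defined in both games, set
\[
D(U):=\tv{\PP(U\in\cdot)-\tPP(U\in\cdot)}.
\]
By \eqref{eq:tv}, applying a function to $U$ cannot increase $D$. The first lemma
bounds the cost of adjoining a variable $Y$ to $U$.

\begin{lemma}\label{lem:adjoin}
Let $M$ be a kernel such that $M(\cdot\mid U)$ is a conditional law of $Y$ given
$U$ under $\tPP$. Let $H$ be a discrete variable of $G_2$ that determines $U$. If
\[
\EE\,\tv{\PP(Y\in\cdot\mid H)-M(\cdot\mid U)}\le\eta,
\]
then $D(U,Y)\le D(U)+\eta$.
\end{lemma}

The second lemma says that the payoffs are close whenever it is cheap to pass
from $\tc_\tau$ to the whole stage
\[
Z:=(\tc_\tau,s_\tau,\tp_\tau,a_\tau).
\]

\begin{lemma}\label{lem:stage}
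Let Assumptions \ref{ass:update} and \ref{ass:common} hold. If
$D(Z)\le D(\tc_\tau)+\eta$, then for every player $j$,
\[
\bigl|V_j(\chi)-\widetilde V_j(\chi^\ell)\bigr|
\le\frac{2\bar r}{(1-\delta)^2}\bigl[\eta+\delta g(\ell)\bigr].
\]
\end{lemma}

Section~\ref{sec:proofs} contains all the proofs.

\begin{remark}
Lemma~\ref{lem:adjoin} asks only for a mean error. The inequalities in
Assumptions \ref{ass:public}--\ref{ass:private} are therefore needed only in
expectation at time $\tau$, with $(p,a,o)=(p_\tau,a_\tau,o_{\tau+1})$, and only
under $\chi^*$ and its unilateral deviations.
\end{remark}

\section{Conclusion}

The Nash approximation theorem of \cite{sang} follows from the chain rule for
total variation, applied at one geometric time. The proof also explains the
theorem. Against finite-memory opponents, every full-history strategy has an
explicit stationary imitation in the truncated game. This imitation does not
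depend on the rewards, and it nearly preserves the payoffs of all players at
once. A deviation that gained much in the POMG would therefore give a profitable
deviation in the truncated game.

\onecolumn
\section{Proofs}\label{sec:proofs}

We omit the argument $\ell$ of $f,f_i,g$ and write $K:=2\bar r/(1-\delta)^2$.

\paragraph{Proof of Theorem \ref{thm:main}}
Fix $i$ and $\chi_i$, and let $\PP$ be the law of $G_2$ under
$(\chi_i,\chi^*_{-i})$. Choose $\hat\chi_i^\ell\in\mathcal X_i^\ell$ with action
kernel
\begin{equation}\label{eq:imitate}
\hat\pi_i(a_i\mid\tc,\tp_i)
:=\PP\bigl(a_{i,\tau}=a_i\mid\tc_\tau=\tc,\ \tp_{i,\tau}=\tp_i\bigr),
\end{equation}
defined arbitrarily when the conditioning event is null. Let $\tPP$ be the law of
$G_\ell$ under $(\hat\chi_i^\ell,\chi_{-i}^{*,\ell})$. Starting from $\tc_\tau$,
we build $Z$ by four applications of Lemma~\ref{lem:adjoin}. In each row, $U$
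consists of $\tc_\tau$ and the variables $Y$ of the earlier rows, and $M$ is read
off from \eqref{eq:model}.
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{l|l|l|c}
Y & M(\cdot\mid U) & H & \eta\\ \hline
\tp_{i,\tau}
 & \text{the $\tp_i$-marginal of }\tilde\beta^\ell(\cdot\mid\tc_\tau)
 & (\tau,c_\tau) & f\\
a_{i,\tau}
 & \hat\pi_i(\cdot\mid\tc_\tau,\tp_{i,\tau})
 & U & 0\\
(s_\tau,\tp_{-i,\tau})
 & \tilde\varphi_i^\ell(\cdot\mid\tc_\tau,\tp_{i,\tau})
 & (\tau,c_\tau,p_{i,\tau},a_{i,\tau}) & f_i\\
a_{-i,\tau}
 & \prod_{j\ne i}\pi_j^{\chi^{*,\ell}}(\cdot\mid\tc_\tau,\tp_{j,\tau})
 & U & 0
\end{array}
\]
To check the last column, recall that conditioning on $\tau=t$ does not change
the law of the play. The first row follows from Assumption~\ref{ass:public} by
taking a marginal. The second is the definition \eqref{eq:imitate}. For the
third, \eqref{eq:actions} shows that $a_{i,t}$ is independent of
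$(s_t,p_{-i,t})$ given $(c_t,p_{i,t})$. Hence
$\PP(Y\in\cdot\mid H)=\tilde\varphi_{i,\tau}(\cdot\mid c_\tau,p_{i,\tau})$, and
Assumption~\ref{ass:private} applies. The fourth follows from
\eqref{eq:actions}, since the opponents play lifted strategies. Thus
$D(Z)\le D(\tc_\tau)+f+f_i$, and Lemma~\ref{lem:stage} and \eqref{eq:nash} give
\begin{equation}\label{eq:deviation}
V_i(\chi_i,\chi^*_{-i})
\le\widetilde V_i(\hat\chi_i^\ell,\chi_{-i}^{*,\ell})+K(f+f_i+\delta g)
\le\widetilde V_i(\chi^{*,\ell})+K(f+f_i+\delta g).
\end{equation}

Now let $\PP$ and $\tPP$ be the laws under $\chi^*$ and $\chi^{*,\ell}$. Adjoining
$(s_\tau,\tp_\tau)$ to $\tc_\tau$ costs at most $f$, by
Assumption~\ref{ass:public} with $H=(\tau,c_\tau)$. Adjoining $a_\tau$ then costs
nothing, with $H=U$, because all players use the same action kernels in
\eqref{eq:actions} and \eqref{eq:model}. Lemma~\ref{lem:stage} gives
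$\widetilde V_i(\chi^{*,\ell})\le V_i(\chi^*)+K(f+\delta g)$. Substituting this
into \eqref{eq:deviation} proves the theorem. \hfill$\blacksquare$

\paragraph{Proof of Lemma \ref{lem:adjoin}}
For a set $B$ of values of $(U,Y)$, put
$h(u):=M(\{y:(u,y)\in B\}\mid u)\in[0,1]$. Conditioning on $H$ and then using
\eqref{eq:tv},
\[
\PP\bigl((U,Y)\in B\bigr)\le\EE\,h(U)+\eta
\le\tEE\,h(U)+D(U)+\eta
=\tPP\bigl((U,Y)\in B\bigr)+D(U)+\eta .
\]
Since $B$ is arbitrary, the claim follows. \hfill$\blacksquare$

\paragraph{Proof of Lemma \ref{lem:stage}}
In both games the geometric law of $\tau$ gives
\[
\operatorname{Law}(\tc_\tau)
=(1-\delta)\operatorname{Law}(\tc_0)+\delta\operatorname{Law}(\tc_{\tau+1}).
\]
The initial laws agree, so $D(\tc_\tau)=\delta D(\tc_{\tau+1})$. By \eqref{eq:W}
and Assumption~\ref{ass:common},
$\tv{W(\cdot\mid s,p,a)-W(\cdot\mid s,\tp,a)}\le g$. Lemma~\ref{lem:adjoin}, with
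$M(\cdot\mid Z)=W(\cdot\mid s_\tau,\tp_\tau,a_\tau)$ and
$H=(\tau,s_\tau,c_\tau,p_\tau,a_\tau)$, therefore yields
$D(Z,c^+_{\tau+1})\le D(Z)+g$. By \eqref{eq:shift}, $\tc_{\tau+1}$ is the same
function of $(Z,c^+_{\tau+1})$ in both games. Hence
\[
D(Z)\le\eta+D(\tc_\tau)=\eta+\delta D(\tc_{\tau+1})
\le\eta+\delta\bigl(D(Z)+g\bigr),
\]
that is, $D(Z)\le(\eta+\delta g)/(1-\delta)$. Finally, $r_j(s_\tau,a_\tau)$ is a
function of $Z$ with values in $[-\bar r,\bar r]$, so \eqref{eq:value} and
\eqref{eq:tv} give
$|V_j(\chi)-\widetilde V_j(\chi^\ell)|\le2\bar rD(Z)/(1-\delta)\le K(\eta+\delta g)$.
\hfill$\blacksquare$

\paragraph{Proof of Corollary \ref{cor:original}}
By \eqref{eq:actions}, the Markov chain $(s_t,c_t,p_t,a_t)_{t\ge0}$ has the same
initial law and transitions under $\chi$ in $G_2$ as under $\pi^\chi$ in $G_1$,
so the payoffs agree. Any deviation $\pi_i$ in $G_1$ is the action kernel of some
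$\chi_i\in\mathcal X_i$. Theorem~\ref{thm:main} then gives
$V_i(\pi_i,\pi^{\chi^*}_{-i})=V_i(\chi_i,\chi^*_{-i})
\le V_i(\pi^{\chi^*})+\kappa(\ell)$. \hfill$\blacksquare$

\end{document}
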